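# Acceleration by the Empirical Fisher Matrix in Sketchy Natural Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Many practical natural gradient methods precondition with the empirical Fisher information matrix (EFIM), but their fast convergence theorems replace it by the true Fisher matrix. We prove fast rates for the EFIM itself, for the sketchy empirical natural gradient (SENG) direction under the squared loss. Let $\kappa$ be the ratio of the trace of the Fisher matrix to its smallest nonzero eigenvalue.

For linear models under a moment condition, mini-batch SENG with clipped steps attains the rate of the exact damped natural gradient method once the batch size $\varrho$ is of the order of the effective dimension. On noiseless data it needs $\tilde O(1+\kappa/\varrho)$ iterations, even when the EFIM does not approximate any multiple of the Fisher matrix. With a constant learning rate and no momentum, it needs $\tilde O(\sqrt\kappa+\kappa/\sqrt\varrho)$ iterations.

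For wide networks on $N$ arbitrary samples, a constant learning rate gives $O(N^{1/4}\sqrt\kappa\log(1/\varepsilon))$ iterations, and $\Omega(\sqrt\kappa\log(1/\varepsilon))$ are necessary for every damping schedule fixed in advance. Normalized steps give $O(N\log(1/\varepsilon))$ iterations for every $\kappa$, and $N$ are necessary.

## 1. Introduction

We consider a model $f(x,\theta)\in\mathbb R$ with parameters $\theta\in\mathbb R^n$ and the problem
$$
\min_\theta\ \Psi(\theta)=\tfrac12\,\mathbb E_{(x,y)}\,(f(x,\theta)-y)^2, \tag{1}
$$
where $(x,y)$ follows a population distribution or is uniform on $N$ samples.

Gradient descent is slow on (1) when the problem is ill-conditioned. Natural gradient descent (NGD) corrects this with the Fisher information matrix (FIM) (Amari, 1998). The EFIM is a convenient substitute because it is built from per-sample gradients. It underlies TONGA (Le Roux et al., 2008) and the SENG method of Yang et al. (2020), which combines it with the Woodbury formula and sketching. In their ImageNet experiments, SENG needs the same number of epochs for batch sizes from 512 to 4096. On the other hand, Kunstner et al. (2019) and Martens (2020) show that the EFIM can be a poor model of curvature. Wu et al. (2024) observe that its undamped step lowers all linearized sample losses equally, so that well-fitted samples produce very large steps. They propose a rescaled matrix, which equals the FIM for least squares.

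The known fast rates concern the FIM. Zhang et al. (2019) and Karakida and Osawa (2020) analyze it in the neural tangent kernel (NTK) regime. Dereziński and Rebrova (2024) and Goldshlager et al. (2026) give rates for sketch-and-project methods and subsampled NGD. In their NTK theorem, Yang et al. (2020) replace the per-sample gradients by the Jacobian, which turns the EFIM into the FIM. Bahamou et al. (2023) make the same substitution. Analyses that keep the EFIM, such as the global convergence theorem of Yang et al., treat it as an arbitrary bounded positive definite preconditioner after damping. They therefore show no gain over gradient descent.

In this paper, we show that the EFIM does accelerate training, and we bound the gain from both sides. Table 1 summarizes the results. To our knowledge, they are the first rates for the EFIM of the current batch that improve on gradient descent for (1).

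**Table 1.** Worst-case iteration counts when zero loss is attainable, up to logarithms and the moment constant. The last two rows are new.

| Method | Batch size $\varrho$, moment condition | Full batch, $N$ arbitrary samples |
|---|---|---|
| Gradient descent, constant learning rate | $\kappa$ | $\kappa$ |
| Exact NGD | not applicable | $1$ |
| SENG, constant learning rate | at most $\sqrt\kappa+\kappa/\sqrt\varrho$ | between $\sqrt\kappa$ and $N^{1/4}\sqrt\kappa$ (scheduled damping) |
| SENG, clipped or normalized steps | $1+\kappa/\varrho$ | $N$, uniformly in $\kappa$ |

Other routes to acceleration are known. Momentum gives a square-root rate in the NTK regime (Wang et al., 2021). Varying step sizes accelerate gradient descent (Young, 1953; Altschuler and Parrilo, 2025). Closest in spirit, Wu et al. (2025) obtain a square-root rate from a large constant step size on separable regularized logistic regression. Their iterates end in a region where that step size is stable. Here the learning rate may remain far above the stability threshold for the whole run, and the EFIM limits the resulting overshoots.

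## 2. The Empirical Fisher Information Matrix

For a sample $(x,y)$, let $r=f(x,\theta)-y$ and $a=\nabla_\theta f(x,\theta)$. We write $P$ for the average over the distribution in (1), and $P_S$ for the average over a batch $S$ of size $\varrho$. The FIM, the subsampled EFIM and the batch gradient are
$$
H=P[aa^\top],\qquad M=P_S[r^2aa^\top],\qquad g=P_S[ra].
$$
On a batch, $r$ also denotes the vector of residuals, $R=\operatorname{diag}(r)$, and $J$ is the matrix with rows $a_i^\top$. Then $M=UU^\top$ and $g=U\mathbf 1/\sqrt\varrho$, where $U=J^\top R/\sqrt\varrho$.

We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. We also set $\|\phi\|_{L^q}=(P|\phi|^q)^{1/q}$.

The EFIM need not be close to any multiple of $H$. For example, let $f=a^\top\theta$ and $y=0$, with $a$ uniform on $\{e_1,\sqrt\mu\,e_2\}$. Then $H=\frac12\operatorname{diag}(1,\mu)$. The full EFIM is $\frac12\operatorname{diag}(\theta_1^2,\mu^2\theta_2^2)$, which is singular on both axes.

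We use a different property. For a linear model,
$$
P[r^2aa^\top]=\nabla^2\big(\tfrac1{12}P[r^4]\big).
$$
Hence the continuous-time method is a mirror flow with a quartic potential (cf. Raskutti and Mukherjee, 2015). The discrete steps do not follow this flow, since a residual near zero can jump to a size comparable with the largest residual. The main task is to control these jumps.

## 3. The SENG Methods

### 3.1 The Direction in Residual Space

Let $\lambda>0$ be the damping and $\Omega\in\mathbb R^{q\times n}$ a sketching matrix. For one block of parameters, the direction of Yang et al. (2020) is
$$
\hat d=-\tfrac1\lambda\,(g-U\hat b),\qquad \hat b=(\lambda I+U^\top\Omega^\top\Omega U)^{-1}U^\top\Omega^\top\Omega g. \tag{2}
$$
The update is $\theta_{k+1}=\theta_k+s_k$ with $s_k=\alpha_k\hat d_k$. We compute $U$ and $g$ from the same batch at $\theta_k$, and drop the index $k$ when it is clear. For $\Omega=I$, the step is $-(\alpha/\lambda)(I+M/\lambda)^{-1}g$. We therefore call $\alpha/\lambda$ the *learning rate*.

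Let $p=J\Omega^\top\Omega s$ be the sketched prediction of the change in the residuals. It costs one Jacobian-vector product.

**Lemma 1.** *There is $c\in\mathbb R^\varrho$ with $s=J^\top c$ and*
$$
R^2p+\varrho\lambda c=-\alpha r. \tag{3}
$$
*Moreover,*
$$
P_S(rp)^2\le\alpha^2,\qquad P_S(rp+\alpha)^2\le\alpha^2,\qquad \|\Omega s\|\le\frac{\alpha}{2\sqrt\lambda}. \tag{4}
$$

*Proof.* Let $\tilde G=J\Omega^\top\Omega J^\top$. Substituting $g=U\mathbf 1/\sqrt\varrho$ into (2) gives $\hat d=-J^\top Rv$, where $(\varrho\lambda I+R\tilde GR)v=\mathbf 1$. Set $c=-\alpha Rv$, so that $p=\tilde Gc$. Multiplying the equation for $v$ by $-\alpha R$ gives (3). Taking the inner product of (3) with $p$ gives
$$
\|Rp+\tfrac\alpha2\mathbf 1\|^2+\varrho\lambda\|\Omega s\|^2=\varrho\alpha^2/4 .
$$
The bounds (4) follow from this and the triangle inequality. ∎

We call $\Omega$ a *$\gamma$-embedding* if $\big|\|\Omega v\|^2-\|v\|^2\big|\le\gamma\|v\|^2$ on the row space of $J$. In that case,
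$$
|p_i-a_i^\top s|\le\gamma\|a_i\|\,\|s\|. \tag{5}
$$
A Gaussian sketch with $q=O(\gamma^{-2}(\varrho+\log(1/\zeta)))$ rows is a $\gamma$-embedding with probability $1-\zeta$ (Woodruff, 2014). This size does not depend on $n$.

We assume below that every sketch is an embedding. For random sketches, the theorems apply to the run in which failed sketches are replaced by $I$. That run agrees with the actual one for $K$ steps with probability at least $1-K\zeta$.

### 3.2 Damping and Step Size

Consider an uncoupled residual $t$ whose direction has curvature $h\in[1/\kappa,1]$. With learning rate $\eta$, it evolves by
$$
t\ \mapsto\ t\Big(1-\frac{\eta h}{1+ht^2/\lambda}\Big). \tag{6}
$$
The displacement is at most $\eta\sqrt{\lambda}/2$, even when $t=0$ is strongly repelling. Suppose the residuals have size $\sigma$. The choice $\lambda\approx\sigma^2/\kappa$ lets the flattest direction use the full learning rate. The overshoot in the steepest direction is then about $\eta\sigma/\sqrt\kappa$. This suggests $\eta\approx\sqrt\kappa$, with damping proportional to the loss.

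The following rule implements this for mini-batches. Residual-dependent damping is classical for Levenberg–Marquardt methods (Yamashita and Fukushima, 2001). The optional clipping resembles the norm constraint of Ba et al. (2017).

> **Algorithm 1.** Input: $\theta_0$, $\eta\ge1$, $\bar\alpha>0$ and $\delta\in(0,\infty]$. For $k=0,1,\dots$:
>
> 1. Draw a batch $S$ and set $\ell_k=(P_S\,r^4)^{1/2}$. If $\ell_k=0$, keep $\theta_{k+1}=\theta_k$ and skip steps 2–4.
> 2. Compute $\hat d_k$ by (2) with $\lambda_k=\bar\alpha\ell_k/\eta$.
> 3. Take the largest $\alpha_k\le\bar\alpha\ell_k$ for which $P_S|p|\le\delta\sqrt{\ell_k}$.
> 4. Set $\theta_{k+1}=\theta_k+\alpha_k\hat d_k$.

For $\delta=\infty$ there is no clipping, and the learning rate is the constant $\eta$.

## 4. Convergence Analysis

### 4.1 Global Convergence with Mini-Batches

**Assumption A.**

- **A.1** The model is linear, $f(x,\theta)=a(x)^\top\theta$, and is scaled so that $\operatorname{tr}H=1$.
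- **A.2** For some $\nu\ge1$, every linear combination $\phi$ of $y$ and the coordinates of $a$ satisfies $\|\phi\|_{L^8}\le\nu\|\phi\|_{L^2}<\infty$.
- **A.3** Each batch consists of $\varrho$ fresh independent samples, and each $\Omega_k$ is a $\gamma$-embedding.

Condition A.2 holds with an absolute constant for Gaussian data of any covariance. It also holds with $\nu=\sqrt2$ in the example of Section 2, so it does not make the EFIM comparable to the FIM.

Let $1/\kappa$ be the smallest nonzero eigenvalue of $H$, and define the effective dimension
$$
D(\eta)=1+\log\eta+\operatorname{tr}\big(H(H+I/\eta)^{-1}\big)\le2\eta .
$$

**Theorem 2.** *Under Assumption A, there are $\delta_0,c_0\in(0,1)$ and $C\ge1$, depending only on $\nu$, with the following property. Suppose that*
$$
\bar\alpha\le c_0,\qquad \varrho\ge\frac{D(\eta)}{c_0\bar\alpha},\qquad \gamma^2\le\frac{c_0\bar\alpha}{\eta},
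$$
*and that either $\delta=\delta_0$, or $\delta=\infty$ and $\bar\alpha\eta\le c_0$. Then Algorithm 1 satisfies, for every $\theta^*$ and $K\ge1$,*
$$
\frac1K\sum_{k<K}\mathbb E\Psi(\theta_k)\le C\Big(\Psi(\theta^*)+\frac{\|\theta_0-\theta^*\|^2}{\eta K}+\frac{\Psi(\theta_0)}{\bar\alpha K}\Big). \tag{7}
$$
*If $\min\Psi=0$, then*
$$
\mathbb E\Psi(\theta_k)\le C\kappa\Big(1-\frac1C\min\Big\{\bar\alpha,\frac\eta\kappa\Big\}\Big)^k\Psi(\theta_0). \tag{8}
$$

The proof is in Appendix A. Bound (7) allows noise and misspecification, and gives a constant multiple of the optimal loss. For $\varrho\ge2/c_0^2$ and $\gamma$ as in the theorem, bound (8) has two consequences for relative accuracy $\varepsilon$.

**Clipped steps.** Take $\bar\alpha=c_0$. Whenever $\varrho\ge D(\eta)/c_0^2$, the method needs $O((1+\kappa/\eta)\log(\kappa/\varepsilon))$ iterations. Up to constants, this is the rate of the exact iteration $\theta\mapsto\theta-(H+I/\eta)^{-1}\nabla\Psi(\theta)$ for $\eta\le\kappa$.

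The choice $\eta=c_0^2\varrho/2$ is always allowed and gives
$$
O\big((1+\kappa/\varrho)\log(\kappa/\varepsilon)\big)
$$
iterations. So the bound on the total number of samples does not grow with the batch size until $\varrho\approx\kappa$. The factor $\kappa/\varrho$ is optimal in general. For isotropic Gaussian features we have $\kappa=n$, and $n/2$ samples leave half of the directions undetermined.

**Constant learning rate.** Take $\delta=\infty$, $\eta=\min\{\sqrt\kappa,\ c_0\sqrt{\varrho/2}\}$ and $\bar\alpha=c_0/\eta$. The method needs
$$
O\big((\sqrt\kappa+\kappa/\sqrt\varrho)\log(\kappa/\varepsilon)\big)
$$
iterations. In contrast, the mean iterate of constant-step SGD follows gradient descent. When $\|H\|$ is of order one, SGD needs order $\kappa$ iterations at every batch size.

### 4.2 Linear Convergence in Wide Neural Networks

An over-parameterized model can produce any residual vector, so A.2 does not hold with a constant independent of $N$. We now drop that condition and use the full batch, $\varrho=N$. Let $G_0=J_0J_0^\top$ be the Gram matrix at $\theta_0$, and let $\sigma_0\ge\|r_0\|_\infty$ be positive.

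**Assumption B($\tau$).** For a given $\tau\ge1$, set $\gamma=2^{-13}/\tau$.

- **B.1** The diagonal entries of $G_0$ are at most $1$, and $G_0\succeq\mu I$ for some $\mu>0$.
- **B.2** For all $\theta,\theta'$ within distance $400\tau\sigma_0$ of $\theta_0$,
$$
\|J(\theta)-J_0\|\le\gamma\sqrt\mu,\qquad \|r(\theta')-r(\theta)-J_0(\theta'-\theta)\|\le\gamma\sqrt\mu\,\|\theta'-\theta\| .
$$
- **B.3** Each $\Omega_k$ is a $\gamma$-embedding.

B.2 is a stable Jacobian condition of the type used by Zhang et al. (2019). It always holds for linear models. Define
$$
\kappa=N/\mu\ge N,\qquad \kappa_\infty=N\|G_0^{-1}\|_\infty\le\sqrt N\,\kappa .
$$

**Theorem 3 (constant learning rate).** *Let $\tau\ge\max\{\kappa_\infty^{1/2},(N\kappa)^{1/3}\}$ be an integer, and let Assumption B($\tau$) hold. Set*
$$
T=3072\,\tau,\qquad \sigma_k=2^{-\lfloor k/T\rfloor}\sigma_0,\qquad \lambda_k=\Big(\frac{\sigma_k}{64\tau}\Big)^2,\qquad \alpha_k=4\tau\lambda_k .
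$$
*Then $\|r_k\|_\infty\le2\sigma_k$ for all $k$.*

The value $\tau=\lceil N^{1/4}\sqrt\kappa\,\rceil\le\lceil\kappa^{3/4}\rceil$ always satisfies the lower bound on $\tau$. If the step size may depend on the direction, the condition number disappears from the rate.

**Theorem 4 (normalized steps).** *Let Assumption B($\tau$) hold with $\tau\ge\sqrt{N\kappa}$. Set $T=384N$ and $\sigma_k=2^{-\lfloor k/T\rfloor}\sigma_0$. Take any $\lambda_k\in(0,\sigma_k^2/(64N\kappa)]$, and choose $\alpha_k>0$ so that $\|p_k\|=\sigma_k/8$, stopping if $r_k=0$. Then $\|r_k\|_\infty\le2\sigma_k$ for all $k$.*

The step size is well defined. Indeed, $\tilde G$ is invertible here, so $p=0$ implies $c=0$, and then $r=0$ by (3). Both theorems are proved in Appendix B.

Now consider the network
$$
f(x,\theta)=m^{-1/2}\sum_{j=1}^m o_j\max\{w_j^\top x,0\},\qquad \theta=(w_1,\dots,w_m).
$$
The initial weights $w_j\sim\mathcal N(0,I)$ and the fixed uniform signs $o_j$ are all independent. Assume that $\|x_i\|=1$, $|y_i|\le1$ and $\lambda_*=\lambda_{\min}(\mathbb EG_0)>0$.

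**Corollary 5.** *Let $\zeta\in(0,1)$, $\mu=\lambda_*/2$ and $\sigma_0=1+\sqrt{3N/\zeta}$. There is an absolute constant $C$ such that B.1 and B.2 hold with probability at least $1-\zeta$ when $m\ge C\kappa^3\tau^8\sigma_0^2/\zeta^2$. Hence, at polynomial width and under B.3, SENG reaches $\|r_k\|_\infty\le\varepsilon$ in*
$$
O\big(N^{3/4}\lambda_*^{-1/2}\log(\sigma_0/\varepsilon)\big)\qquad\text{or}\qquad O\big(N\log(\sigma_0/\varepsilon)\big)
$$
*iterations, with a constant learning rate or with normalized steps, respectively.*

The proof is in Appendix C.

### 4.3 Lower Bounds

**Theorem 6.** *Let $N\ge2$.*

*(a) Let $0<\mu\le1/2$ with $\kappa=N/\mu>36$. There is a linear model satisfying B.1, with $\kappa_\infty\le2\kappa$, for which the following holds. Fix any $\eta>0$ and any positive sequence $(\lambda_k)$, and run full-batch SENG with $\Omega_k=I$ and $\alpha_k=\eta\lambda_k$. For every $K$, some initial point with $\|r_0\|_\infty=1$ gives*
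$$
\|r_K\|_\infty\ge(1-6/\sqrt\kappa)^K .
$$
*For gradient descent with a constant learning rate, the same holds with $(1-4/\kappa)^K$.*

*(b) There is a linear model with $G_0\succ0$, and an initial point, for which the following holds. Any method whose steps lie in the span of the per-sample gradients at its current and past iterates has $\Psi(\theta_k)\ge\frac34\Psi(\theta_0)$ for all $k<N$.*

The proof is in Appendix D. To compare with Theorem 3, take $\mu=\lambda_{\min}(G_0)$, so that $\kappa\le\kappa_\infty$. Consider linear models with $\kappa_\infty\le\bar\kappa$, where $\bar\kappa\ge N^2$ is large. For constant learning rates and damping fixed in advance, the optimal worst-case complexity over this class is
$$
\Theta\big(\sqrt{\bar\kappa}\,\log(1/\varepsilon)\big).
$$
In terms of $\kappa$, Theorem 3 is sharp up to the factor $N^{1/4}$. Part (b) applies to SENG with any damping, sketch and step size. It shows that Theorem 4 is sharp up to the logarithm among bounds independent of $\kappa$.

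## 5. Conclusion

The EFIM speeds up training even when it does not approximate the FIM. With a constant learning rate, it reduces the dependence on the condition number to a square root. With control of the step length, it recovers the natural gradient rate under a moment condition, and loses a factor of order $N$ in the worst case.

Our results concern scalar outputs, the squared loss, and one parameter block whose EFIM is recomputed at each step. We have not treated layer-wise blocks or stale matrices, and the constants are not optimized. We do not know whether the factor $N^{1/4}$ in Theorem 3, or the term $\kappa/\sqrt\varrho$ for unclipped steps, is necessary.

## Appendix A. Proof of Theorem 2

Fix $\theta^*$, and set $\beta=\bar\alpha/\eta$ and $\chi=1/(10\nu^2)$. We use the potential
$$
W(\theta)=\frac\beta2\|\theta-\theta^*\|^2+\frac12\|r\|_{L^4}^2-\chi\|r\|_{L^2}^2 .
$$
The last term *subtracts* a multiple of the loss. An overshoot raises the loss, and this pays for the error in expanding the quartic term. By A.2,
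$$
\tfrac12\Psi(\theta)\le W(\theta)\le\tfrac\beta2\|\theta-\theta^*\|^2+\nu^2\Psi(\theta). \tag{9}
$$
Below, $C$ denotes constants that depend only on $\nu$, and not on $\delta_0$ or $c_0$. We choose $\delta_0$ small first, and then $c_0\le\min\{\chi,\delta_0^2/4\}$ small.

We use one standard consequence of symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, let $A\succ0$, and let $b$ be a vector-valued function of the sample. Then
$$
\mathbb E\sup_{v^\top Av\le1}\big|(P-P_S)\,\psi(b^\top v)\big|^2\le\frac{16}{\varrho}\,P[b^\top A^{-1}b]. \tag{10}
$$

**Lemma 7.** *Under the conditions of Theorem 2,*
$$
\mathbb E[W(\theta_{k+1})\mid\theta_0,\dots,\theta_k]\le W(\theta_k)-\frac{\bar\alpha}{C}\Psi(\theta_k)+C\bar\alpha\,\Psi(\theta^*).
$$

*Proof.* We condition on the past. If $\Psi(\theta_k)=0$, no step is taken and the claim is clear.

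Otherwise, note that multiplying $\theta_k,\theta^*,y$ by a common positive factor multiplies $r,s,p$ by that factor, and $\alpha,\lambda,\ell,W,\Psi$ by its square. So we may assume $\|r\|_{L^4}=1$. Then
$$
10\chi\le Pr^2\le1,\qquad \|r\|_{L^8}\le\nu .
$$
If $\ell=0$, we set $\alpha=0$, $s=0$ and $p=0$.

Write $\Delta=a^\top s$, viewed as a function of a fresh sample with $s$ fixed. Let $u=\|\Delta\|_{L^2}$ and $\|v\|_*^2=v^\top(H+I/\eta)v$. By (4), the embedding property and $\alpha/\lambda\le\eta$,
$$
u^2\le\|s\|^2\le\eta\alpha,\qquad \|s\|_*^2\le u^2+\alpha . \tag{11}
$$

**Step 1: the distance term.** Let $z=\theta_k-\theta^*$. Let $e$ be the residual at $\theta^*$, and put $\ell_*=(P_Se^4)^{1/2}$. Since $Jz=r-e$, the inner product of (3) with $(r-e)/\varrho$ gives
$$
\lambda z^\top s=-P_S[r^2(rp+\alpha)]+P_S[er(rp+\alpha)].
$$
Define $X=P_S[r^2(rp+\alpha)]/\ell$, with $X=0$ if $\ell=0$. By (4) and Cauchy–Schwarz, $|X|\le\alpha$, and the last term is at most $\alpha\sqrt{\ell\ell_*}$.

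We divide by $\ell$, using $\lambda=\beta\ell$, $\sqrt{\ell_*/\ell}\le\chi+\ell_*/(\chi\ell)$ and $\alpha\le\bar\alpha\ell$. Also, $\beta\|s\|^2/2\le\chi\alpha$ by (11). Hence
$$
\tfrac\beta2\big(\|z+s\|^2-\|z\|^2\big)\le-X+2\chi\alpha+\bar\alpha\ell_*/\chi , \tag{12}
$$
which is also true when $\ell=0$. Put
$$
\Gamma=W(\theta_{k+1})-W(\theta_k)-\bar\alpha\ell_*/\chi .
$$
We have $\mathbb E\ell_*\le2\nu^2\Psi(\theta^*)$ and $\Psi(\theta_k)\le1/2$. It therefore suffices to prove $\mathbb E\Gamma\le-\bar\alpha/C$.

**Step 2: sampling and sketching errors.** With suprema over $\|v\|_*\le1$, define
$$
\begin{aligned}
Z={}&\sup_v\big|(P-P_S)[r^3a^\top v]\big|+\sup_v\big|(P-P_S)|ra^\top v|\big|+\sup_v\big|(P-P_S)|a^\top v|\big|\\
&+\gamma\sqrt\eta\,P_S\big[(1+|r|+|r|^3)\|a\|\big].
\end{aligned}
$$
By (5) and $\|s\|\le\sqrt\eta\,\|s\|_*$, each of
$$
P[r^3\Delta]-P_S[r^3p],\qquad P|r\Delta|-P_S|rp|,\qquad P|\Delta|-P_S|p| \tag{13}
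$$
has absolute value at most $Z\|s\|_*$.

Let $a^{(j)}$ be the coordinates of $a$ in an eigenbasis of $H$, with eigenvalues $h_j$. For $t\in\{0,1,3\}$, Hölder's inequality gives
$$
P[r^{2t}(a^{(j)})^2]\le\|r\|_{L^8}^{2t}\|a^{(j)}\|_{L^8}^2\le\nu^8h_j .
$$
We apply (10) to the three suprema and Jensen's inequality to the last term of $Z$. This gives
$$
\mathbb EZ^2\le C\big(D(\eta)/\varrho+\gamma^2\eta\big)\le Cc_0\bar\alpha . \tag{14}
$$

**Step 3: two likely events.** Let $E_1$ be the event that
$$
\|a^\top v\|_{L^2}\le16\nu^4P_S|a^\top v|+\|v\|/\sqrt\eta\qquad\text{for all }v .
$$
We bound its probability by the small-ball argument of Koltchinskii and Mendelson (2015). It suffices to consider $\|v\|_*=1$. If $v^\top Hv\le1/2$, the inequality holds because of its last term. Otherwise, the Paley–Zygmund inequality shows that $|a^\top v|\ge1/2$ with probability at least $1/(4\nu^4)$. Thus $P\min\{|a^\top v|,1\}\ge1/(8\nu^4)$.

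It follows that $E_1$ holds whenever
$$
\sup_{\|v\|_*\le1}\big|(P-P_S)\min\{|a^\top v|,1\}\big|\le\frac1{16\nu^4}.
$$
By (10), this supremum has mean at most $4\sqrt{c_0}$. Changing one sample changes it by at most $1/\varrho$. For small $c_0$, the bounded differences inequality gives $\Pr(E_1^c)\le e^{-\varrho/C}$.

On $E_1$, we have
$$
u\le C(\delta_0+\sqrt{c_0})\,\sqrt\ell\,(1+P_S\|a\|). \tag{15}
$$
With clipping, this follows from (5), (11), $P_S|p|\le\delta_0\sqrt\ell$ and $\alpha\le c_0\ell$. Without clipping, (11) gives $u^2\le\eta\bar\alpha\ell\le c_0\ell$ directly.

Let $E_2$ be the event that the batch means of $r^2$, $r^4$ and $\|a\|^4$ are each within $\chi$ of their expectations. Minkowski's inequality gives $P\|a\|^8\le\nu^8$. Hence $\Pr(E_2^c)\le C/\varrho$ by Chebyshev's inequality. On $E=E_1\cap E_2$,
$$
|\ell-1|\le\chi,\qquad P_Sr^2\ge9\chi,\qquad u\le C(\delta_0+\sqrt{c_0}).
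$$

**Step 4: descent on $E$.** On this event, $-X\le-\ell X+\chi\alpha$. By (13),
$$
-X+2\chi\alpha\le-P[r^3\Delta]-6\chi\alpha+Z\|s\|_* .
$$
For the second term of $W$, we use $\sqrt t\le(1+t)/2$, the pointwise bound $t^2\le\chi|t|+t^4/\chi^2$, and $P[r^4\Delta^4]\le\nu^8u^4$. They give
$$
\begin{aligned}
\tfrac12\big(\|r+\Delta\|_{L^4}^2-1\big)
&\le\tfrac14P[(r+\Delta)^4-r^4]\\
&\le P[r^3\Delta]+2P[r^2\Delta^2]+P\Delta^4\\
&\le P[r^3\Delta]+2\chi P|r\Delta|+Cu^4 .
\end{aligned}
$$
The third term of $W$ increases by at most $2\chi P|r\Delta|-\chi u^2$. By (4) and (13), $P|r\Delta|\le\alpha+Z\|s\|_*$.

When we add the three estimates, the terms $P[r^3\Delta]$ cancel. For small $\delta_0$ and $c_0$, we have $Cu^4\le\chi u^2/2$. Using (11), we obtain
$$
\Gamma\le-\frac\chi2(\alpha+u^2)+2Z\sqrt{\alpha+u^2}\le-\frac\chi4(\alpha+u^2)+\frac{4Z^2}{\chi}\qquad\text{on }E. \tag{16}
$$

We claim that $\alpha+u^2\ge\bar\alpha/2$ on $E\cap\{Z\le1\}$. If the step is not clipped, then $\alpha=\bar\alpha\ell\ge\bar\alpha/2$. If it is clipped, then (13) gives
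$$
\delta_0\sqrt\ell=P_S|p|\le u+\|s\|_*\le2\sqrt{\alpha+u^2},
$$
so $\alpha+u^2\ge\delta_0^2/8\ge\bar\alpha/2$.

For small $c_0$, the event $E\cap\{Z\le1\}$ has probability at least $1/2$. Therefore (14) and (16) give
$$
\mathbb E[\Gamma\,1_E]\le-\chi\bar\alpha/16+Cc_0\bar\alpha .
$$

**Step 5: the complement of $E$.** For every batch, (12) gives
$$
\Gamma\le2\alpha+\tfrac12\|r+\Delta\|_{L^4}^2\le C(1+\ell+u^2).
$$
Let $Y=1+P_Sr^4+P_S\|a\|^4$, so that $\mathbb EY\le C$ and $\operatorname{Var}Y\le C/\varrho$. By (15), $\Gamma\le CY$ on $E_1$. By (11), $\Gamma\le C\eta Y$ always.

For any event $F$, Cauchy–Schwarz gives $\mathbb E[Y1_F]\le C\Pr(F)+C\sqrt{\Pr(F)/\varrho}$. Hence
$$
\mathbb E[\Gamma\,1_{E^c}]\le C\,\mathbb E[Y1_{E_2^c}]+C\eta\,\mathbb E[Y1_{E_1^c}]\le\frac C\varrho+C\eta e^{-\varrho/C}\le Cc_0\bar\alpha .
$$
The last step uses $\log\eta\le c_0\varrho$ and $1/\varrho\le c_0\bar\alpha$. For small $c_0$, we conclude that $\mathbb E\Gamma\le-\chi\bar\alpha/32$. ∎

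*Proof of Theorem 2.* Summing Lemma 7 over $k<K$ and using (9) gives (7).

Suppose that $\min\Psi=0$, and let $\theta^*$ be the minimizer closest to $\theta_0$. All steps lie in the range of $H$ almost surely, so $\|\theta_k-\theta^*\|^2\le2\kappa\Psi(\theta_k)$. By (9), $W(\theta_k)\le(\beta\kappa+\nu^2)\Psi(\theta_k)$. Lemma 7 then gives
$$
\mathbb EW(\theta_{k+1})\le\Big(1-\frac{1}{C(\kappa/\eta+\nu^2/\bar\alpha)}\Big)\mathbb EW(\theta_k).
$$
Since $\Psi\le2W$ and $W(\theta_0)\le(\kappa+\nu^2)\Psi(\theta_0)$, this proves (8). ∎

## Appendix B. Proofs of Theorems 3 and 4

Let $\mathcal B$ be the ball in B.2. Write $\Delta_k=r_{k+1}-r_k$ and $\omega_k=2\|\Omega_ks_k\|$. Let $c_k$ be the vector in Lemma 1 at iteration $k$.

**Lemma 8.** *Under Assumption B($\tau$), if $\theta_k\in\mathcal B$, then*
$$
\max\{\|s_k\|,\sqrt\mu\,\|c_k\|\}\le\omega_k\le\min\{\alpha_k/\sqrt{\lambda_k},\ 3\|p_k\|/\sqrt\mu\}.
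$$
*If also $\theta_{k+1}\in\mathcal B$, then*
$$
\|\Delta_k\|_\infty\le\omega_k,\qquad \|\Delta_k-p_k\|_\infty\le2\gamma\omega_k,\qquad \|\Delta_k-G_0c_k\|_\infty\le2\gamma\omega_k .
$$

*Proof.* Since $\gamma\le2^{-13}$, B.3 gives $\|s\|\le0.51\,\omega$. By B.2, $\|s\|=\|J_k^\top c\|\ge(1-\gamma)\sqrt\mu\,\|c\|$. Thus $\sqrt\mu\,\|c\|\le0.52\,\omega$. The upper bounds on $\omega$ follow from (4) and from $\omega^2/4=c^\top p\le\|c\|\|p\|$.

The rows of $J_0$ have norm at most $1$, and $\mu\le1$. Therefore $\|J_0s\|_\infty\le\|s\|$. From B.2 and (5),
$$
\|\Delta-J_0s\|_\infty\le\gamma\|s\|,\qquad \|J_0s-J_ks\|_\infty\le\gamma\|s\|,\qquad \|J_ks-p\|_\infty\le\gamma(1+\gamma)\|s\| .
$$
Finally, $J_0s-G_0c=J_0(J_k-J_0)^\top c$ has maximum norm at most $\gamma\sqrt\mu\,\|c\|$. The remaining claims follow by the triangle inequality. ∎

A *stage* is a block of $T$ iterations with a common value $\sigma$ of $\sigma_k$. In both proofs, we show that a stage starting with $\|r\|_\infty\le\sigma$ keeps $\|r\|_\infty\le2\sigma$ and ends with $\|r\|_\infty\le\sigma/2$. Within a stage, we number the iterates $0,\dots,T$. We divide $r,p,c,\omega$ by $\sigma$, and $\alpha,\lambda$ by $\sigma^2$. This preserves (3), (4) and the bounds of Lemma 8, so we may take $\sigma=1$.

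*Proof of Theorem 3.* By Lemma 8, a step from $\mathcal B$ has length at most $\sigma_k/16$. These bounds sum to $384\tau\sigma_0$. By induction, all iterates stay in $\mathcal B$.

In a stage, we have
$$
\alpha=\frac1{1024\tau},\qquad \lambda=\frac1{4096\tau^2},\qquad \omega_k\le\frac1{16},\qquad 2\gamma\omega_k\le\frac\alpha{64},\qquad T\alpha=3 .
$$

*One step for a large residual.* Suppose that $x=r_{k,i}\in[1/4,3]$. Since $N/\sqrt\mu=\sqrt{N\kappa}\le\tau^{3/2}$,
$$
N\lambda|c_{k,i}|\le\lambda\tau^{3/2}/16=2^{-11}\sqrt\alpha .
$$
Equation (3) reads $x^2p_{k,i}=-\alpha x-N\lambda c_{k,i}$. As $\sqrt\alpha\le1/32$, it gives
$$
|\Delta_{k,i}|\le4\alpha+\frac{\sqrt\alpha}{128}+\frac\alpha{64}\le\frac{\sqrt\alpha}4\le x .
$$
Consequently,
$$
\begin{aligned}
\frac{r_{k+1,i}^3-r_{k,i}^3}{3}
&\le x^2\Delta_{k,i}+\frac43x\Delta_{k,i}^2\\
&\le-\alpha x\Big(1-\frac3{64}-\frac1{12}\Big)-N\lambda c_{k,i}\\
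&\le-\frac\alpha8-N\lambda c_{k,i}.
\end{aligned}\tag{17}
$$

*Summing over time.* The last term of (17) may be much larger than $\alpha$, but it nearly telescopes. Suppose that $\|r_k\|_\infty\le3$ and $r_{k,i}\ge1/4$ for $j\le k\le t$. By Lemma 8,
$$
\Big\|G_0\sum_{k=j}^{t-1}c_k\Big\|_\infty\le\|r_t-r_j\|_\infty+\frac{T\alpha}{64}\le7 .
$$
Hence $N\lambda\|\sum_{k=j}^{t-1}c_k\|_\infty\le7\lambda\kappa_\infty\le1/512$. Summing (17) gives
$$
r_{t,i}^3\le r_{j,i}^3+\frac3{512}-\frac38\alpha(t-j). \tag{18}
$$
The same argument applies to $-r_{k,i}$.

*Induction over the stage.* Let $1\le t\le T$, and suppose that $\|r_k\|_\infty\le2$ for $k<t$. Then $\|r_t\|_\infty\le3$. Consider any $i$ with $|r_{t,i}|>1/2$, say $r_{t,i}>1/2$. Let $j$ be the smallest index such that $r_{k,i}\ge1/4$ for all $j\le k\le t$.

If $j>0$, then $r_{j,i}<1/4+1/16$. Then (18) gives $r_{t,i}^3\le149/4096<1/8$, a contradiction. Thus $j=0$, and
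$$
r_{t,i}^3\le1+\frac3{512}-\frac38\alpha t .
$$
This shows that $\|r_t\|_\infty\le2$. At $t=T$ the right-hand side is negative, so no such $i$ exists, and $\|r_T\|_\infty\le1/2$. ∎

*Proof of Theorem 4.* By Lemma 8, a step from $\mathcal B$ has length at most $3\sigma_k/(8\sqrt\mu)$. These bounds sum to $288\sqrt{N\kappa}\,\sigma_0$. So all iterates stay in $\mathcal B$.

In a stage, $\|p_k\|=1/8$. Since $\tau\sqrt\mu\ge N$,
$$
\|\Delta_k-p_k\|_\infty\le\xi:=\frac{3\cdot2^{-13}}{4N},\qquad T\xi<\frac1{16}.
$$
If $x=r_{k,i}\ge1/4$, then $N\lambda_k|c_{k,i}|\le\alpha_k\sqrt{\lambda_kN\kappa}\le\alpha_kx/2$. By (3),
$$
r_{k+1,i}\le x-\frac{\alpha_k}{2x}+\xi . \tag{19}
$$

Suppose that $r_{t,i}>1/2$ for some $t\le T$, and define $j$ as in the previous proof. If $j>0$, then $r_{j,i}<3/8+\xi$. Then (19) gives $r_{t,i}<3/8+T\xi<1/2$, a contradiction. Hence $j=0$, and (19) gives $r_{t,i}\le17/16$. By symmetry, $\|r_t\|_\infty\le17/16$ throughout the stage.

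Now suppose that $\|r_T\|_\infty>1/2$, say $r_{T,i}>1/2$. Then (19) holds for this coordinate at every step of the stage, with $x\le2$. Summing it gives
$$
\sum_{k<T}\alpha_k\le4\Big(1+\frac1{16}-\frac12\Big)=\frac94 .
$$
We show that steps of fixed length with such small $\alpha_k$ would make the loss too large. By (4), $r_k^\top p_k\ge-N\alpha_k$. Also $\|r_k+p_k\|_\infty\le2$. Hence
$$
\|r_{k+1}\|^2\ge\|r_k+p_k\|^2-4N\xi\ge\|r_k\|^2-2N\alpha_k+\frac1{64}-4N\xi .
$$
Summing over the stage yields
$$
6N=\frac T{64}\le\Big(\frac{17}{16}\Big)^2N+\frac92N+\frac14N<6N ,
$$
a contradiction. Therefore $\|r_T\|_\infty\le1/2$. ∎

## Appendix C. Proof of Corollary 5

We use the usual count of activation changes, as in Zhang et al. (2019). Let $L=400\tau\sigma_0$ and $t=(\zeta L^2/m)^{1/3}$. Let $Q$ be the number of pairs $(i,j)$ with $|w_j^\top x_i|\le t$ at initialization. Then
$$
\mathbb E\sum_if(x_i,\theta_0)^2\le N,\qquad \mathbb E\|G_0-\mathbb EG_0\|_F^2\le\frac{N^2}m,\qquad \mathbb EQ\le Nmt .
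$$
By Markov's inequality, with probability at least $1-\zeta$, all three quantities are at most $3/\zeta$ times these bounds. On this event, $\|r_0\|_\infty\le\sigma_0$. Since $m\ge3\kappa^2/\zeta$, we also have $G_0\succeq\mu I$. The diagonal entries of $G_0$ are always at most $1$. This proves B.1.

If $\|\theta-\theta_0\|\le L$, at most $L^2/t^2$ neurons have moved by $t$ or more. Any other change of activation belongs to a pair counted by $Q$. Therefore
$$
\|J(\theta)-J_0\|_F^2\le\frac{3Nt}{\zeta}+\frac{NL^2}{mt^2}=4N\Big(\frac{L^2}{m\zeta^2}\Big)^{1/3}\le\gamma^2\mu
$$
for the stated width. The network is piecewise linear along any segment. Integrating this bound along the segment from $\theta$ to $\theta'$ gives the second part of B.2.

The rates follow from Theorem 3 with $\tau=\lceil N^{1/4}\sqrt\kappa\,\rceil$, and from Theorem 4 with $\tau=\sqrt{N\kappa}$. ∎

## Appendix D. Proof of Theorem 6

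**(a)** Take $r(\theta)=G^{1/2}\theta$, where
$$
G=\operatorname{blockdiag}\big((1-\mu)\mathbf 1\mathbf 1^\top+\mu I_{N-1},\ \mu\big).
$$
Then B.1 holds. The inverse of the first block is $\mu^{-1}(I-b\mathbf 1\mathbf 1^\top)$ for some $0\le b\le1/(N-1)$. Hence $\kappa_\infty\le2\kappa$.

Start from $r_0=(t,\dots,t,1)$ with $t\in[-1,1]$. Equation (3) becomes $(R^2+N\lambda_kG^{-1})\Delta_k=-\eta\lambda_kr_k$. The first $N-1$ residuals stay equal and follow (6) with
$$
h=\frac{\mu+(N-1)(1-\mu)}N\ge\frac12 .
$$
The last residual follows (6) with $1/\kappa$ in place of $h$.

If $\eta\le6\sqrt\kappa$, each step multiplies the last residual by at least $1-6/\sqrt\kappa$, and the claim follows.

If $\eta>6\sqrt\kappa$, put $B=\eta h\ge3\sqrt\kappa$. At iteration $k$, the map on the first block is
$$
\phi(t)=t\Big(1-\frac B{1+t^2/t_*^2}\Big),\qquad t_*=\sqrt{\lambda_k/h}.
$$
It is odd and continuous, so it maps an interval $[-v,v]$ onto an interval $[-v',v']$. There are three cases.

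- If $v\le t_*$, then $v'\ge|\phi(v)|\ge(B/2-1)v\ge v$.
- If $t_*<v\le Bt_*/4$, then $v'\ge|\phi(t_*)|=(B/2-1)t_*\ge v$.
- If $v>Bt_*/4$, then $v'\ge\phi(v)\ge v(1-Bt_*^2/v^2)\ge v(1-16/B)$.

In every case, $v'\ge(1-6/\sqrt\kappa)v$. The image of $[-1,1]$ after $K$ steps therefore contains $(1-6/\sqrt\kappa)^K$, which proves the claim for SENG.

For gradient descent, take $t=1$. If $\eta\ge4$, then $|1-\eta h|\ge1$, and the first block does not contract. If $\eta<4$, each step multiplies the last residual by at least $1-4/\kappa$.

**(b)** We use a weighted form of the chain construction of Nesterov (2004). Write $\theta^{(i)}$ for the coordinates of $\theta\in\mathbb R^N$. Start at $\theta_0=0$, with residuals
$$
r_1=\theta^{(1)}-1,\qquad r_{i+1}=2^i(\theta^{(i+1)}-\theta^{(i)}),\quad 1\le i<N .
$$
The Jacobian is triangular and invertible. A uniform rescaling of $\theta$ gives B.1 and does not affect the argument.

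If $\theta$ is supported on the first $k$ coordinates, then $r_i=0$ for $i\ge k+2$. All per-sample gradients are then supported on the first $k+1$ coordinates. By induction, $\theta_k^{(N)}=0$ for $k<N$. At such an iterate,
$$
\sum_{i=0}^{N-1}2^{-i}r_{i+1}=\theta_k^{(N)}-1=-1 .
$$
By Cauchy–Schwarz, $\|r(\theta_k)\|^2\ge(\sum_{i\ge0}4^{-i})^{-1}=3/4$, whereas $\|r(\theta_0)\|^2=1$. ∎
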